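\documentclass[12pt,onecolumn,journal]{IEEEtran}
\usepackage{amssymb,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Uniform controllability and observability of quantum walks on grid graphs via a geometric control condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the linear system $\dot x=\ii Lx+Bu$, where $L$ is the Laplacian of a $d$-dimensional grid whose sides all tend to infinity, and the inputs act on the nodes of a fixed open region. We ask in what time every state can be reached with an energy within a constant factor of that of full actuation. For arbitrary side lengths and time scales we give a geometric condition that is sufficient when it holds for the region and necessary for its closure. No modes are filtered out. For planar grids the condition becomes an arithmetic formula for the order of the control time. For grids with $d\geq2$ equal sides $n$, time of order $n^{2d-2}$ suffices if the region meets an explicit family of diagonal subtori, while infinitely many of these grids are uncontrollable if its closure misses one. The exponent cannot be lowered for this class of regions when $d=2,3$, and no exponent independent of $d$ is possible. For pairwise coprime sides, every nonempty open region works in polynomial time.
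\end{abstract}

\section{Introduction}

A rank test tells whether a network can be steered from a set of nodes. It does not tell how much time or energy this requires, and on a large network these quantities decide whether controllability is of any use. We study them for the Schr\"odinger dynamics induced by the Laplacian of a grid graph. This model describes a continuous time quantum walk, and it is also the standard finite difference scheme for the Schr\"odinger equation in a box. Our goal is to find the regions, and the time scales, for which control and observation do not deteriorate as the grid grows.

Three lines of research bear on this question. The first is network controllability. Parlangeli and Notarstefano \cite{PN} characterized the control nodes of paths and cycles by congruences. In \cite{NP}, which is our starting point, they treated grids through the zeros and the reflection symmetries of the eigenvectors, with quantum walks and discretized partial differential equations among the intended applications. Their tests are exact but qualitative. Energy bounds for other network dynamics can be found in \cite{PZB} and, for lattices, in \cite{KS}.

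The second line concerns the continuous equation. On a rectangle or a torus it is controllable from any open set in any time, by work of Haraux, Jaffard and Komornik \cite{Ha,Ja,Ko}; see also \cite{Co,AM}. The closest work to our general theorem is that of Anantharaman, Fermanian-Kammerer and Maci\`a \cite{AFM}. They study general Fourier multipliers on a torus over long times, bring out the role of rational subtori, and prove observability under nondegeneracy assumptions such as definiteness of the Hessian of the symbol. They also show that solutions may concentrate when these assumptions fail. The symbol of a grid has saddle points, and points where the Hessian vanishes.

The third line concerns discrete equations. An example of Kavian, reported in \cite{Zu}, is an eigenvector of the square grid supported on a diagonal. Hence the continuous theorem does not survive discretization. Uniform estimates have been obtained by filtering out high frequencies \cite{Er,Mi}, by adding numerical viscosity \cite{RTT} or, for the heat equation, by allowing a small final error \cite{BHL,BJW}. Quantum ergodicity on lattices \cite{MS} describes most eigenvectors, whereas control requires all of them. Wan and Zhang \cite{WZ} recently characterized Schr\"odinger observability on $\Z$ and on cycles. They constructed unobservable sets of positive density on discrete tori, and pointed out the difficulty of a characterization in higher dimension.

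The paper makes three contributions. First, we prove a geometric control condition for every sequence of grids whose sides tend to infinity and every sequence of times (Theorem~\ref{thm:main}). It plays the role that the condition of Bardos, Lebeau and Rauch \cite{BLR} plays for waves, with light rays replaced by moving subtori. The condition is sufficient for the open region and necessary for its closure.

Second, we turn the condition into arithmetic rules on the side lengths. On an $n_1\times n_2$ grid, each closed billiard path with primitive normal $(a,b)$ that avoids the region contributes a time $|a^2/n_1^2-b^2/n_2^2|^{-1}$. Up to the distinction between the region and its closure, the control time from a non-dense region has the order of the largest of these numbers and $\min(n_1,n_2)^2$ (Theorem~\ref{thm:planar}). In any dimension, pairwise coprime sides allow control from any region in polynomial time (Theorem~\ref{thm:coprime}).

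Third, we treat grids with $d\geq2$ equal sides $n$. If the region meets certain diagonal subtori, time $n^{2d-2}$ suffices, and every eigenvector has a fixed fraction of its mass in the region (Theorem~\ref{thm:cube}). For $d=2$ this is the time scale of the continuous equation. For $d=3$ the identity $3^2+4^2=5^2$ forces time $n^4$ for some of these regions. We also determine, up to closure, the regions for which the time scale $n^2$ suffices (Theorem~\ref{thm:scheme}).

Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:profiles} studies the limits of states that are hard to observe. Section~\ref{sec:main} proves the geometric condition, and Section~\ref{sec:times} computes control times and gives examples.

\paragraph*{Notation}
We write $\ii$ for the imaginary unit and $|k|$ for the Euclidean length of $k$. An integer vector is \emph{primitive} if its entries have greatest common divisor one. A subspace $H\subset\R^d$ is \emph{rational} if it is spanned by $H_\Z=H\cap\Z^d$. We set $\T=(\R/2\Z)^d$, with Haar measure of mass one, and $e_k(y)=e^{\ii\pi k\cdot y}$ for $k\in\Z^d$. For rational $H$, the image of $H^\perp$ in $\T$ is a closed subtorus, which we also denote by $H^\perp$.

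\section{Problem set-up and motivations}
\label{sec:setup}

\subsection{Preliminaries on grid graphs}
Let $G=P_{n_1}\Box\cdots\Box P_{n_d}$ be the cartesian product of $d$ paths, with Laplacian $L$. We place the node $[j_1,\dots,j_d]$ at the point of $[0,1]^d$ with coordinates $(j_\ell-\frac12)/n_\ell$. A \emph{region} is a nonempty relatively open set $\omega\subset[0,1]^d$.

We unfold the grid by the $2^d$ sign changes of the coordinates, which we call \emph{reflections}. These are the flips that relate adjacent bricks in \cite{NP}. The images of $\omega$ form an open set $\Omega\subset\T$, and the images of the nodes form a discrete torus $\Gamma\subset\T$. Vectors on $G$ correspond to functions on $\Gamma$ that are even in each coordinate, and $L$ corresponds to the Laplacian of $\Gamma$, also denoted by $L$. On $\Gamma$,
\[
Le_k=\lambda(k)e_k,\qquad \lambda(k)=\sum_{\ell=1}^d\Big(2-2\cos\frac{\pi k_\ell}{n_\ell}\Big).
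\]

For a function $x$ on $\Gamma$ and $k\in\Z^d$, let $\hat x(k)$ be the mean of $xe_{-k}$ over $\Gamma$. Then $|\hat x|$ has period $2n_\ell$ in the $\ell$th variable, and the sum of $|\hat x|^2$ over a period cell is the mean of $|x|^2$. For smooth $\chi$ on $\T$, put $\check\chi(k)=\int_\T\chi e_k$. Since $\chi=\sum_k\check\chi(k)e_{-k}$, we have
\begin{equation}
\widehat{\chi x}(\kappa)=\sum_{k\in\Z^d}\check\chi(k)\,\hat x(\kappa+k).
\label{eq:product}
\end{equation}

\subsection{Uniform controllability and observability}
Let the columns of $B$ be the canonical basis vectors of the nodes in $\omega$, and put $\|x\|_\omega=\|B^Tx\|$. We consider the system, with complex state and input,
\begin{equation}
\dot x(t)=\ii Lx(t)+Bu(t),
\label{eq:system}
\end{equation}
whose output is $B^Tx(t)$. Its \emph{margin} in time $T>0$ is
\[
\gamma(G,\omega,T)=\min_{\|x\|=1}\frac1T\int_0^T\|e^{\ii tL}x\|_\omega^2\,dt\in[0,1].
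\]
Both the observability and the controllability Gramian have least eigenvalue $\gamma T$. Thus the energy $\int_0^T\|u\|^2dt$ needed to reach the worst unit state from the origin is $1/(\gamma T)$. With an input at every node it would be $1/T$.

\begin{definition}[Uniform controllability]
Fix $d$ and $\omega$. Let $G_m$ be a sequence of $d$-dimensional grids all of whose sides tend to infinity, and let $T_m>0$. The grids are \emph{uniformly controllable (observable)} from $\omega$ in time $T_m$ if $\liminf_m\gamma(G_m,\omega,T_m)>0$.
\end{definition}

All sequences of grids below are of this kind. We often omit the index $m$.

\begin{remark}[A robust PBH test]
\label{rmk:pbh}
For real $\mu$ and $t\geq 0$ we have $\|e^{\ii t(L-\mu)}x-x\|\leq t\|(L-\mu)x\|$. Hence
\[
\sqrt\gamma\,\|x\|\leq\|x\|_\omega+T\|(L-\mu)x\|\qquad\text{for all }x.
\]
The Popov--Belevitch--Hautus (PBH) test asks that no eigenvector vanish on $\omega$. Under uniform controllability, every eigenvector of every large grid in the sequence has a fixed fraction of its mass there.
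\end{remark}

\subsection{Motivating applications}
\subsubsection*{\bf Continuous time quantum walks}
Measure the position of the walk $e^{\ii tL}x$ at a uniformly random time in $[0,T]$. The margin is the least probability, over all initial states, of finding the particle in $\omega$. Controllability of \eqref{eq:system} is also related to that of the bilinear quantum model \cite{BDH}, but our energy bounds concern only the linear system.

\subsubsection*{\bf Discretization of the Schr\"odinger equation}
With mesh size $1/n$ and Neumann boundary conditions, the finite difference scheme on the unit cube is $\dot x=\ii n^2Lx+Bu$. Its exact control cost in a fixed time $\tau$ stays bounded as $n\to\infty$ precisely when the grids of side $n$ are uniformly controllable in time $\tau n^2$.

\section{Rays and limit profiles of grid graphs}
\label{sec:profiles}
In this section we define the rays and show that a vanishing margin produces a limit object, which we then simplify. Three classical ideas enter: Beurling's weak limits of translates \cite{Be}, the localization of a polynomial at infinity \cite[Sec.~10.2]{Ho}, and induction on the dimension of the frequency set as in \cite{Co,Ja}.

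\subsection{Rays}
Near a frequency $\kappa\in\Z^d$, the evolution over time $T_m$ is governed by the phases
\[
\Phi_{m,\kappa}(k)=T_m\big(\lambda_m(\kappa+k)-\lambda_m(\kappa)\big).
\]

\begin{definition}[Rays]
A \emph{ray} is a pair $(H,\nu)$, with $H$ a rational subspace and $\nu\in H$, such that along a subsequence and for some $\kappa_m\in\Z^d$,
\[
\Phi_{m,\kappa_m}(k)\to\pi\,\nu\cdot k\qquad\text{for every }k\in H_\Z.
\]
A set $A\subset\T$ \emph{catches} the ray if $A+[0,1]\nu+H^\perp=\T$.
\end{definition}

A ray describes a wave that is concentrated near a subtorus $y+H^\perp$ and moves without spreading to $y-s\nu+H^\perp$ at time $sT_m$. It is caught if, for every $y$, this subtorus meets $A$ for some $s\in[0,1]$. Every nonempty set catches the ray with $H=\{0\}$.

The next lemma describes the possible limits of the phases.

\begin{lemma}[Limits of the phases]
\label{lmm:phases}
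Let $H$ be rational and let $\kappa_m\in\Z^d$ be given along a subsequence. Along a further subsequence, one of the following holds:
\begin{enumerate}
\item[(i)] $\Phi_{m,\kappa_m}$ converges pointwise on $H_\Z$ to a real polynomial;
\item[(ii)] some nonconstant real polynomial on $H$ vanishes at every $k\in H_\Z$ for which $\Phi_{m,\kappa_m}(k)$ is bounded.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Choose a basis to identify $H_\Z$ with $\Z^r$. The function $\Phi_m=\Phi_{m,\kappa_m}$ is a linear combination of $2d+1$ exponentials $e^{\ii\xi\cdot k}$ whose frequencies $\xi$ tend to zero. If $S_b$ is the shift by a basis vector $b$, then
\[
\prod_\xi\big(S_b-e^{\ii\xi\cdot b}\big)\Phi_m=0.
\]
These recurrences have bounded coefficients, and their first and last coefficients have modulus one.

Let $\rho_m$ be the larger of $1$ and the maximum of $|\Phi_m|$ on $\{0,\dots,2d\}^r$. By the recurrences, $\Phi_m/\rho_m$ is bounded at each point. Along a subsequence it converges pointwise to a function $Q$, and $\rho_m$ converges in $[1,\infty]$. We have $(S_b-1)^{2d+1}Q=0$ for each $b$, so $Q$ is a polynomial. If $\rho_m$ has a finite limit, (i) holds. Otherwise $Q\neq0$, and $Q$ vanishes wherever $\Phi_m$ is bounded, in particular at $0$. This gives (ii).
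\end{IEEEproof}

\subsection{Profiles}
A \emph{test function} on an open set $A\subset\T$ is a smooth $\chi$ with compact support in $A$ such that $|\check\chi(k)|\leq Ce^{-b|k|^{2/3}}$ for some $b,C>0$. The class is stable under differentiation and under multiplication by any $e_k$. It contains nonnegative bumps of arbitrarily small support, namely those of Gevrey order $3/2$ \cite[Thm.~1.3.5]{Ho}. Convolving a continuous partition of unity with such a bump shows that every finite open cover of $\T$ has a partition of unity by test functions.

\begin{definition}[Profiles]
A \emph{profile} is a pair $(c,F)$, where $c:\Z^d\to\mathbb C$ has support $\Sigma$ and $F:\Sigma\to\R$, with the following properties.
\begin{enumerate}
\item[(P1)] $c_0=1$, $F(0)=0$, and $|c_k|\leq Ce^{a|k|^{1/2}}$ for some $a,C>0$.
\item[(P2)] $\sum_{k\in\Sigma}c_ke^{\ii sF(k)}\check\chi(k)=0$ for all $s\in[0,1]$ and all test functions $\chi$ on $\Omega$.
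\item[(P3)] Along a subsequence and for some $\kappa_m$, we have $\Phi_{m,\kappa_m}(k)\to F(k)$ for all $k\in\Sigma$.
\end{enumerate}
\end{definition}

Property (P2) says that the generalized function $\sum c_ke^{\ii sF(k)}e_k$ vanishes on $\Omega$. The growth allowed in (P1) will let us take repeated limits without shrinking $\Omega$.

\begin{lemma}[Passage to the limit]
\label{lmm:limit}
Let the pairs $(c^j,F^j)$ satisfy (P1) with constants independent of $j$. Suppose that, for every test function $\chi$ on $\Omega$, the sums $\sum_kc^j_ke^{\ii sF^j(k)}\check\chi(k)$ tend to zero in $L^2(0,1)$. Then there is a pair $(c,F)$ satisfying (P1) and (P2) such that, along a subsequence, $c^j_k\to c_k$ and $F^j(k)\to F(k)$ for every $k$ in the support of $c$.
\end{lemma}

\begin{IEEEproof}
Extend each $F^j$ by zero. By diagonal extraction we may assume that, for every $k$, $c^j_k$ converges in $\mathbb C$ and $F^j(k)$ converges to some $F(k)\in[-\infty,\infty]$. Set $c_k=\lim_jc^j_k$ if $F(k)$ is finite, and $c_k=0$ otherwise. Then (P1) holds.

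Integrate the sums against a continuous function of $s$. The terms with infinite $F(k)$ tend to zero by the Riemann--Lebesgue lemma. By dominated convergence, the sum in (P2) is therefore orthogonal to all continuous functions on $[0,1]$. It is itself continuous, so it vanishes.
\end{IEEEproof}

\begin{lemma}[Existence of a profile]
\label{lmm:exist}
If the grids are not uniformly controllable from $\omega$ in time $T_m$, a profile exists.
\end{lemma}

\begin{IEEEproof}
Along a subsequence there are positive numbers $\eta=\eta_m\to0$ and functions $x=x_m$ on $\Gamma$, of mean square one, with the following property: the mean square of $z_s=\mathbf 1_\Omega e^{\ii sTL}x$, integrated over $s\in[0,1]$, is at most $\eta$. Put $w(k)=e^{-|k|^{1/2}}$, $K=2\sum_kw(k)$ and
\[
S(\kappa)=\sum_{k\in\Z^d}w(k)\Big(|\hat x(\kappa+k)|^2+\frac1\eta\int_0^1|\hat z_s(\kappa+k)|^2ds\Big)>0.
\]
Over a period cell, the sum of $S$ is at most $K$ and the sum of $|\hat x|^2$ is one. Hence some $\kappa=\kappa_m$ satisfies $S(\kappa)\leq K|\hat x(\kappa)|^2$.

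Set $c^m_k=\hat x(\kappa+k)/\hat x(\kappa)$ and $F^m=\Phi_{m,\kappa}$. Then $|c^m_k|^2\leq K/w(k)$, so (P1) holds uniformly. For a test function $\chi$ on $\Omega$ we have $\chi e^{\ii sTL}x=\chi z_s$, and \eqref{eq:product} gives
\[
\hat x(\kappa)e^{\ii sT\lambda(\kappa)}\sum_kc^m_ke^{\ii sF^m(k)}\check\chi(k)=\sum_k\check\chi(k)\hat z_s(\kappa+k).
\]
By the Cauchy--Schwarz inequality,
\[
\int_0^1\Big|\sum_kc^m_ke^{\ii sF^m(k)}\check\chi(k)\Big|^2ds\leq K\eta\sum_k\frac{|\check\chi(k)|^2}{w(k)}\to0.
\]
The pair given by Lemma~\ref{lmm:limit} satisfies (P3) by construction.
\end{IEEEproof}

\subsection{Reduction of profiles}
We now recenter a profile where a given polynomial is largest.

\begin{lemma}[Recentering]
\label{lmm:recenter}
Let $(c,F)$ be a profile with support $\Sigma$. Let $P$ be a real polynomial with $P\geq1$ on $\Sigma$, and let $M=\sup_\Sigma P\in[1,\infty]$. There are points $k_j\in\Sigma$ and a profile $(c',F')$, with support $\Sigma'$, such that every $k\in\Sigma'$ satisfies $k_j+k\in\Sigma$ for large $j$, and
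\[
P(k_j+k)\to M,\qquad F(k_j+k)-F(k_j)\to F'(k).
\]
In particular $P(k_j)\to M$, and $\Sigma'$ lies in the span of $\Sigma$.
\end{lemma}

\begin{IEEEproof}
With $a,C$ as in (P1), put
\[
\alpha_j(k)=|c_kP(k)^j|\,e^{-(a+1)|k|^{1/2}}.
\]
This function tends to zero at infinity, so it attains its maximum at some $k_j\in\Sigma$. Define
\[
c^j_k=\frac{c_{k_j+k}P(k_j+k)^j}{c_{k_j}P(k_j)^j},\qquad F^j(k)=F(k_j+k)-F(k_j).
\]
Since $|k|^{1/2}$ is subadditive,
\begin{equation}
|c^j_k|\leq\frac{\alpha_j(k_j+k)}{\alpha_j(k_j)}\,e^{(a+1)|k|^{1/2}}\leq e^{(a+1)|k|^{1/2}}.
\label{eq:growth}
\end{equation}
Each $(c^j,F^j)$ satisfies (P2). Indeed, if $\chi$ is a test function on $\Omega$, then $k\mapsto P(k)^j\check\chi(k-k_j)$ equals $\check\psi$ for another such function $\psi$. Let $(c',F')$ be given by Lemma~\ref{lmm:limit}, and keep only the corresponding indices $j$. For $k\in\Sigma'$ we have $c^j_k\neq0$, hence $k_j+k\in\Sigma$, for large $j$.

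To check (P3), let $\kappa_m$ be the sequence in (P3) for $(c,F)$. If $j$ is fixed and $k_j+k\in\Sigma$, then
\[
\Phi_{m,\kappa_m+k_j}(k)=\Phi_{m,\kappa_m}(k_j+k)-\Phi_{m,\kappa_m}(k_j)\to F^j(k).
\]
Thus $F'$ can be approximated on any finite subset of $\Sigma'$ by phases $\Phi_{m,\kappa}$ with $m$ arbitrarily large. A diagonal choice gives (P3).

Finally, suppose that $k\in\Sigma'$ and $P(k_j+k)\leq M'<M$ for infinitely many $j$. Choose $k^*\in\Sigma$ with $P(k^*)>M'$. Along these $j$, the ratio in \eqref{eq:growth} is at most $C(M')^j/\alpha_j(k^*)$, which tends to zero. Then $c'_k=0$, a contradiction.
\end{IEEEproof}

\begin{lemma}[Lowering the degree]
\label{lmm:degree}
Let $Q$ be a real polynomial of degree $p\geq2$ on a subspace $H$. Suppose that $k_j\in H$ and $|\partial Q(k_j)|\to\infty$ for some directional derivative $\partial$. Then some nonconstant real polynomial on $H$ of degree less than $p$ vanishes at every $k\in H$ for which $Q(k_j+k)-Q(k_j)$ is bounded.
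\end{lemma}

\begin{IEEEproof}
Fix a norm on polynomials of degree at most $p$, and let $Q_j=Q(k_j+\cdot)-Q(k_j)$. Then $\|Q_j\|\to\infty$, while the part of $Q_j$ of degree $p$ does not depend on $j$. Any limit point of $Q_j/\|Q_j\|$ is nonzero, has degree less than $p$ and vanishes at the stated points. These include $0$, so it is nonconstant.
\end{IEEEproof}

\begin{lemma}[Minimal profiles]
\label{lmm:minimal}
Let $H$ have least dimension among the rational subspaces that contain the support of a profile. If a profile has support $\Sigma\subset H$, then every nonconstant real polynomial on $H$ is unbounded on $\Sigma$.
\end{lemma}

\begin{IEEEproof}
Suppose not. Among all profiles supported in $H$ and all nonconstant polynomials $Q$ on $H$ that are bounded on their support, choose a pair with $p=\deg Q$ least. We extend polynomials from $H$ to $\R^d$ by orthogonal projection.

If $p=1$, apply Lemma~\ref{lmm:recenter} with $P$ equal to $Q$ plus a large constant. Here $M$ is finite, so $Q(k_j+k)-Q(k_j)\to0$ for $k\in\Sigma'$. Hence the linear part of $Q$ vanishes on $\Sigma'$. The span of $\Sigma'$ is then a proper rational subspace of $H$, contrary to the choice of $H$.

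If $p\geq2$, take a derivative $\partial Q$ of degree $p-1$. It is unbounded on the support by the choice of $p$. Lemma~\ref{lmm:recenter} with $P=1+(\partial Q)^2$ gives $|\partial Q(k_j)|\to\infty$, while $Q(k_j+k)-Q(k_j)$ is bounded for $k\in\Sigma'$. By Lemma~\ref{lmm:degree}, a nonconstant polynomial of degree less than $p$ vanishes on $\Sigma'\subset H$. This contradicts the choice of $p$.
\end{IEEEproof}

\section{Uniform controllability and observability of general grid graphs}
\label{sec:main}
We can now show that rays are the only obstruction to uniform controllability.

\begin{theorem}[Geometric control condition]
\label{thm:main}
Let $G_m$ be $d$-dimensional grids whose sides all tend to infinity, let $T_m>0$, and let $\omega$ be a region with unfolding $\Omega$.
\begin{enumerate}
\item[(i)] If $\Omega$ catches every ray, the grids are uniformly controllable (observable) from $\omega$ in time $T_m$.
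\item[(ii)] If $\overline\Omega$ fails to catch some ray $(H,\nu)$, they are not. If, moreover, the phases defining this ray vanish identically on $H_\Z$, then infinitely many $G_m$ are uncontrollable from $\omega$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
To prove (i), suppose that uniform controllability fails. By Lemma~\ref{lmm:exist} a profile exists. Take $H$ as in Lemma~\ref{lmm:minimal} and a profile $(c,F)$ with support $\Sigma\subset H$. Apply Lemma~\ref{lmm:phases} to the sequence $\kappa_m$ in (P3). Its second alternative is excluded by Lemma~\ref{lmm:minimal}. So, along a subsequence, the phases converge on $H_\Z$ to a polynomial $Q$, with $Q=F$ on $\Sigma$ and $Q(0)=0$.

Suppose that $\deg Q\geq2$. Some derivative $\partial Q$ is nonconstant, hence unbounded on $\Sigma$. Apply Lemma~\ref{lmm:recenter} with $P=1+(\partial Q)^2$. Then $|\partial Q(k_j)|\to\infty$, while $Q(k_j+k)-Q(k_j)$ has the finite limit $F'(k)$ for $k\in\Sigma'$. By Lemma~\ref{lmm:degree}, a nonconstant polynomial vanishes on $\Sigma'$, contrary to Lemma~\ref{lmm:minimal}. Hence $Q(k)=\pi\nu\cdot k$ for some $\nu\in H$, and $(H,\nu)$ is a ray.

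Let $z=s\nu+h$, with $s\in[0,1]$ and $h\in H^\perp$. A test function on $\Omega+z$ has the form $\psi=\chi(\cdot-z)$, where $\chi$ is a test function on $\Omega$. For $k\in\Sigma$ we have $\check\psi(k)=e^{\ii sF(k)}\check\chi(k)$. Thus (P2) gives
\[
\sum_kc_k\check\psi(k)=0.
\]
Since the ray is caught, finitely many of the sets $\Omega+z$ cover $\T$. Summing this identity over a partition of unity yields $c_0=0$, which contradicts (P1).

To prove (ii), observe that $\overline\Omega+[0,1]\nu+H^\perp$ is a proper compact subset of $\T$, invariant under $H^\perp$. There is therefore a nonzero smooth function $g=\sum_{k\in H_\Z}g_ke_k$ that vanishes on it. We will use the even part of $e_{\kappa_m}g$, and we first adjust $\kappa_m$ to prevent cancellation.

Let $J$ be the set of coordinates that do not vanish identically on $H$. The phases on $H_\Z$ do not depend on the other coordinates of $\kappa_m$, so we set those to zero. Choose $h\in H_\Z$ with $h_\ell\neq0$ for all $\ell\in J$. The limit of the phases is linear, so it is unchanged if we replace $\kappa_m$ by $\kappa_m+ph$ for a fixed integer $p$. The same then holds if $p=p_m$ tends to infinity slowly enough. Pass to a subsequence on which each $\operatorname{dist}(\kappa_{m,\ell},n_\ell\Z)$ is bounded or tends to infinity. After a sufficiently slow replacement of this kind,
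\begin{equation}
\operatorname{dist}(\kappa_{m,\ell},n_\ell\Z)\to\infty\qquad\text{for all }\ell\in J.
\label{eq:separate}
\end{equation}

Let $x_m=\sum_\sigma(e_{\kappa_m}g)\circ\sigma$ on $\Gamma$, where $\sigma$ runs over the sign changes of the coordinates in $J$. This function is even in every coordinate. Each cross term in $|x_m|^2$ is a fixed smooth function times some $e_k$, with $k_\ell=\pm2\kappa_{m,\ell}$ for some $\ell\in J$. Its mean over $\Gamma$ tends to zero, by \eqref{eq:separate} and the decay of Fourier coefficients. So the mean of $|x_m|^2$ tends to $2^{|J|}\int|g|^2>0$.

On the other hand, $g(y+s\nu)=0$ for $y\in\Omega$ and $s\in[0,1]$, and both $\Omega$ and $L$ are invariant under reflections. On $\Omega\cap\Gamma$ we obtain, uniformly in $s\in[0,1]$,
\[
|e^{\ii sT_mL}x_m|\leq2^{|J|}\sum_{k\in H_\Z}|g_k|\min\big(2,\,|\Phi_{m,\kappa_m}(k)-\pi\nu\cdot k|\big)\to0.
\]
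Hence the margin tends to zero along the subsequence. If the phases vanish on $H_\Z$, then $\nu=0$ and they still vanish after the adjustment. The bound is then zero, and so is the margin for large $m$ in the subsequence.
\end{IEEEproof}

\section{Control times of planar, coprime and cubic grids}
\label{sec:times}
It remains to find the rays. Given a ray $(H,\nu)$ and $k\in H_\Z$, write
\[
f_m(t)=\sum_{\ell=1}^d\cos(\theta_\ell+v_\ell t),\qquad\theta_\ell=\frac{\pi\kappa_{m,\ell}}{n_\ell},\qquad v_\ell=\frac{\pi k_\ell}{n_\ell}\to0.
\]
For integer $t$ we have $\Phi_{m,\kappa_m}(tk)=-2T_m(f_m(t)-f_m(0))$, and the limit is linear in $t$. Let $\Delta$ be the forward difference with step one. Along the subsequence defining the ray, every fixed $t\in\Z$ satisfies
\begin{equation}
\Delta f_m(t)=O(1/T_m),\qquad\Delta^jf_m(t)=o(1/T_m)\quad(j\geq2).
\label{eq:differences}
\end{equation}

\subsection{Planar grids}
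Let $d=2$. For $A\subset\T$, let $\mathcal D(A)$ be the set of primitive $(a,b)$ such that $A$ misses some closed line $\{ay_1+by_2\equiv c\bmod2\}$. Such lines fold to closed billiard paths in the square. Their strands are $2/\sqrt{a^2+b^2}$ apart, so $\mathcal D(A)$ is finite if $A$ has interior points. With the convention $1/0=\infty$, define
\[
\tau_A=\max\Big(\{\min(n_1,n_2)^2\}\cup\Big\{\Big|\frac{a^2}{n_1^2}-\frac{b^2}{n_2^2}\Big|^{-1}:(a,b)\in\mathcal D(A)\Big\}\Big).
\]

\begin{theorem}[Control time of planar grids]
\label{thm:planar}
Consider $n_1\times n_2$ grids with $n_1,n_2\to\infty$, and a region $\omega$.
\begin{enumerate}
\item[(i)] If $\liminf T_m/\tau_\Omega>0$, they are uniformly controllable from $\omega$ in time $T_m$.
\item[(ii)] If $\omega$ is not dense and $\liminf T_m/\tau_{\overline\Omega}=0$, they are not.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We claim that, along any ray and for any $k\in H_\Z$,
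\begin{equation}
T_m|v_1^2-v_2^2|\to0.
\label{eq:planar}
\end{equation}
Changing signs of $(\theta_\ell,v_\ell)$ and exchanging indices, we may assume $v_1\geq v_2\geq0$. Apply \eqref{eq:differences} to $f_m(1)-f_m(-1)$ and to $f_m(1)-2f_m(0)+f_m(-1)$. We get
\[
\sum_\ell\sin v_\ell\sin\theta_\ell=O(1/T_m),\qquad\sum_\ell(1-\cos v_\ell)\cos\theta_\ell=o(1/T_m).
\]
Since $v_1\to0$, the numbers
\[
z_\ell=(1-\cos v_\ell)\cos\theta_\ell+\ii\tan(v_1/2)\sin v_\ell\sin\theta_\ell
\]
satisfy $z_1+z_2=o(1/T_m)$. The identity $1-\cos v=\tan(v/2)\sin v$ gives $|z_1|=\tan(v_1/2)\sin v_1$ and $|z_2|\leq\tan(v_1/2)\sin v_2$. For large $m$, therefore,
\[
|z_1+z_2|\geq\tan(v_1/2)(\sin v_1-\sin v_2)\geq(v_1^2-v_2^2)/8,
\]
which proves \eqref{eq:planar}.

Assume the hypothesis of (i). A ray with $H=\R^2$ is excluded by \eqref{eq:planar} for $k=(1,0)$ and $k=(0,1)$. If $H$ is spanned by a primitive $(a,b)$, then \eqref{eq:planar} forces $(a,b)\notin\mathcal D(\Omega)$, so $\Omega+H^\perp=\T$. Thus every ray is caught.

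For (ii), pass to a subsequence on which $T_m/\tau_{\overline\Omega}\to0$ and the same term attains the maximum. If that term is $\min(n_1,n_2)^2$, then $\kappa_m=0$ gives the ray $(\R^2,0)$. If it comes from $(a,b)$, take $k=(a,b)$ and $\kappa_m=(0,n_2)$. Then
\[
|\Phi_{m,\kappa_m}(tk)|=2T_m|\cos v_1t-\cos v_2t|\leq t^2T_m|v_1^2-v_2^2|\to0,
\]
so $(\R k,0)$ is a ray. In neither case does $\overline\Omega$ catch the ray. Both statements now follow from Theorem~\ref{thm:main}.
\end{IEEEproof}

As an example, let $\omega$ be the disc of radius $r<1/2$ at the center of the square. Then $\Omega$ meets all lines of slope $\pm1$ exactly when $r>\sqrt2/4$. In that case the control time of the $n\times n$ grid has order $n^2$. If $r<\sqrt2/4$, the answer depends on the arithmetic of the sides. No time suffices for the $n\times n$ grid. The time has order $n^3$ for the $n\times(n+1)$ grid, and order $n^2$ for the $n\times\lfloor\sqrt2\,n\rfloor$ grid.

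\subsection{Grids with coprime sides}
The effect of coprimality persists in every dimension.

\begin{theorem}[Coprime grids]
\label{thm:coprime}
Suppose that the sides of each $G_m$ are pairwise coprime and all tend to infinity, and let $N$ be the largest side. If $\liminf T_m/N^{3d}>0$, the grids are uniformly controllable in time $T_m$ from every region.
\end{theorem}

\begin{IEEEproof}
By Theorem~\ref{thm:main} it suffices to show that every ray has $H=\{0\}$. Suppose that $k\in H_\Z$ has, say, $k_1\neq0$. For $\ell\neq1$, the equality $|k_1|n_\ell=|k_\ell|n_1$ would imply that $n_1$ divides $k_1$, which fails for large $m$. So $|v_1|$ and $|v_\ell|$ differ by at least $\pi N^{-2}$, and $|v_1|\geq\pi N^{-1}$. The numbers $\mu_\ell=2-2\cos v_\ell$ therefore satisfy $\mu_1\geq cN^{-2}$ and $|\mu_\ell-\mu_1|\geq cN^{-3}$ for some $c>0$.

Let $Df(t)=f(t+1)-2f(t)+f(t-1)$. By \eqref{eq:differences}, for $t=0,1$,
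\[
\prod_{\ell\neq1}(D+\mu_\ell)\,Df_m(t)=-\mu_1\prod_{\ell\neq1}(\mu_\ell-\mu_1)\cos(\theta_1+v_1t)=o(1/T_m).
\]
Since $|\cos\theta_1|+|\cos(\theta_1+v_1)|\geq|\sin v_1|\geq1/N$, we obtain $N^{-3d}=o(1/T_m)$. This contradicts the hypothesis.
\end{IEEEproof}

\subsection{Cubic grids}
From now on $d\geq2$, and $G_n$ is the grid with all sides equal to $n$. For $\vartheta,k\in\R^d$ put
\[
\varphi_{\vartheta,k}(t)=\sum_{\ell=1}^d\cos(\vartheta_\ell+k_\ell t).
\]
Over long times, a ray forces $H$ to have high order of contact with a level set of the symbol.

\begin{lemma}[Order of contact]
\label{lmm:contact}
Let $p\geq2$ be an integer with $\liminf T_n/n^p>0$. For every ray $(H,\nu)$ there is $\vartheta\in\R^d$ such that $\varphi_{\vartheta,k}^{(j)}(0)=0$ for all $k\in H$ and $1\leq j\leq p$.
\end{lemma}

\begin{IEEEproof}
Along a further subsequence, $\pi\kappa_n/n\to\vartheta$ modulo $2\pi$. For $k\in H_\Z$ we then have $(n/\pi)^j\Delta^jf_n(0)\to\varphi_{\vartheta,k}^{(j)}(0)$. By \eqref{eq:differences} this limit is zero for $1\leq j\leq p$. The derivatives are polynomials in $k$, so they vanish on all of $H$.
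\end{IEEEproof}

\begin{lemma}[Contact forces repetitions]
\label{lmm:repeat}
If $\varphi_{\vartheta,k}^{(j)}(0)=0$ for $1\leq j\leq2d-2$, then every nonzero value among $|k_1|,\dots,|k_d|$ occurs at least twice.
\end{lemma}

\begin{IEEEproof}
Let $w_1<\dots<w_r$ be the distinct nonzero values. Up to an additive constant, $\varphi_{\vartheta,k}(t)=\operatorname{Re}\sum_qA_qe^{\ii w_qt}$, and $|A_q|=1$ if $w_q$ occurs only once. The hypothesis says that both $(w_q\operatorname{Im}A_q)_q$ and $(w_q^2\operatorname{Re}A_q)_q$ solve the Vandermonde system
\[
\sum_{q=1}^rw_q^{2j}\beta_q=0,\qquad j=0,\dots,d-2.
\]
If $r<d$, all $A_q$ vanish and the claim follows.

If $r=d$, all $|A_q|$ equal one. The solutions of the system are the multiples of the vector
\[
\beta_q=\prod_{q'\neq q}(w_q^2-w_{q'}^2)^{-1}.
\]
Thus $1=\beta_q^2(a^2w_q^{-2}+b^2w_q^{-4})$ for some real $a,b$ independent of $q$. It follows that $|\beta_q|$ is strictly increasing. The $\beta_q$ alternate in sign, so their sum is nonzero. This contradicts the equation with $j=0$.
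\end{IEEEproof}

\begin{definition}[Diagonal condition]
A subspace $W\subset\R^d$ is \emph{diagonal} if it is spanned by vectors in $\{0,\pm1\}^d$ whose supports are pairwise disjoint and have size two or three. A set $A\subset\T$ satisfies the \emph{diagonal condition} if $A+W^\perp=\T$ for every diagonal $W$.
\end{definition}

For $d=2$ this means that $A$ meets all lines $y_1\pm y_2\equiv c$. For $d=3$ it means that $A$ meets all planes $y_\ell\pm y_{\ell'}\equiv c$, $\ell\neq\ell'$, and $y_1\pm y_2\pm y_3\equiv c$.

\begin{theorem}[Control time of cubic grids]
\label{thm:cube}
Let $d\geq2$. The following statements hold for the grids $G_n$.
\begin{enumerate}
\item[(i)] If $\Omega$ satisfies the diagonal condition and $\liminf T_n/n^{2d-2}>0$, the grids are uniformly controllable from $\omega$ in time $T_n$. In particular, under the diagonal condition there is $c>0$ such that $\|x\|_\omega\geq c\|x\|$ for all large $n$ and all eigenvectors $x$.
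\item[(ii)] If $\overline\Omega$ violates the diagonal condition, infinitely many $G_n$ are uncontrollable from $\omega$.
\item[(iii)] If $\omega$ is not dense, uniform controllability requires $\liminf T_n/n^2>0$.
\item[(iv)] Let $q=1$ and $d\geq3$, or let $q\geq2$ be an integer and $d\geq2q(q+1)+2$. There is a region whose unfolding satisfies the diagonal condition and from which uniform controllability requires $\liminf T_n/n^{2q+2}>0$.
\end{enumerate}
Thus the exponent in (i) is optimal for $d=2,3$, and in general it cannot be replaced by one smaller than $\sqrt{2d}-O(1)$.
\end{theorem}

\begin{IEEEproof}
For (i), let $(H,\nu)$ be a ray with $H\neq\{0\}$. Choose $k\in H_\Z$ that satisfies a relation $k_\ell=0$ or $k_\ell=\pm k_{\ell'}$ only when all of $H$ does. By Lemmas~\ref{lmm:contact} and~\ref{lmm:repeat}, the coordinates that do not vanish on $H$ fall into classes of size at least two. Within a class they agree on $H$ up to fixed signs. Splitting each class into pairs and triples shows that $H$ lies in a diagonal subspace $W$. Hence $\Omega+H^\perp\supset\Omega+W^\perp=\T$. Theorem~\ref{thm:main} and Remark~\ref{rmk:pbh} give the claims.

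For (ii), let $W$ be diagonal with $\overline\Omega+W^\perp\neq\T$, and let $n$ be a multiple of three. For each spanning vector $w$, choose the entries of $\kappa_n$ on its support so that the angles $w_\ell\pi\kappa_{n,\ell}/n$ are $0,\pi$ or $0,2\pi/3,4\pi/3$. Set the other entries to zero. On $\kappa_n+W_\Z$ the cosines of each pair or triple sum to zero. So the phases vanish on $W_\Z$, and Theorem~\ref{thm:main}(ii) applies.

For (iii), if $\liminf T_n/n^2=0$, then $\kappa_n=0$ gives the ray $(\R^d,0)$, which $\overline\Omega$ does not catch.

For (iv), we first find a primitive $k\in\Z^d$, whose nonzero entries are positive and distinct, and signs $\epsilon_\ell$ such that
\begin{equation}
\sum_\ell\epsilon_\ell k_\ell^{2j}=0,\qquad j=1,\dots,q.
\label{eq:powers}
\end{equation}
For $q=1$ take $k=(3,4,5,0,\dots,0)$. For $q\geq2$ we use the classical counting argument for the Prouhet--Tarry--Escott problem. Let $s=q(q+1)+1$. The $\binom Xs$ subsets of $\{1,\dots,X\}$ of size $s$ have at most $s^qX^{s-1}$ different lists of power sums of orders $2,4,\dots,2q$. For large $X$, two subsets have the same list. Delete their common elements, divide by the greatest common divisor of those that remain, and pad with zeros to obtain $k$.

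Take $\kappa_{n,\ell}=0$ if $\epsilon_\ell=1$, and $\kappa_{n,\ell}=n$ otherwise. By \eqref{eq:powers} and Taylor's formula, $\Phi_{n,\kappa_n}(tk)=O(T_nn^{-2q-2})$ for each $t\in\Z$. So $(\R k,0)$ is a ray whenever $\liminf T_n/n^{2q+2}=0$.

Let $Z\subset\T$ be the union of the reflections of $\{k\cdot y\equiv0\bmod2\}$, and let $\Omega_\delta$ be the set of points at distance greater than $\delta$ from $Z$. No reflection of $k$ belongs to a diagonal subspace $W$. Hence $Z$ has measure zero in every translate of $W^\perp$, and the increasing open sets $\Omega_\delta+W^\perp$ cover $\T$ as $\delta\downarrow0$. There are finitely many $W$, so by compactness some $\Omega_\delta$ satisfies the diagonal condition. This set is invariant under reflections, so it is the unfolding of a region. Its closure misses $Z$ and therefore does not catch $(\R k,0)$.
\end{IEEEproof}

Finally, we consider the time scale of the finite difference scheme. Call a rational subspace $H$ \emph{isotropic} if there is $\vartheta\in\R^d$ with
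\begin{equation}
\sum_\ell k_\ell\sin\vartheta_\ell=\sum_\ell k_\ell^2\cos\vartheta_\ell=0\qquad\text{for all }k\in H.
\label{eq:isotropic}
\end{equation}

\begin{theorem}[Finite difference Schr\"odinger equation]
\label{thm:scheme}
Let $d\geq2$ and let $\omega$ be a region.
\begin{enumerate}
\item[(i)] If $\Omega+H^\perp=\T$ for every isotropic $H$, the grids $G_n$ are uniformly controllable in time $\tau n^2$ for every $\tau>0$.
\item[(ii)] If $\overline\Omega+H^\perp\neq\T$ for some isotropic $H$, this holds for no $\tau>0$.
\item[(iii)] For $d=3$, the nonzero isotropic subspaces are the four planes $k_1\pm k_2\pm k_3=0$ and the lines $\R k$, $k\in\Z^3\setminus\{0\}$, for which $|k_1|,|k_2|,|k_3|$ satisfy the weak triangle inequalities.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Statement (i) follows from Lemma~\ref{lmm:contact} with $p=2$ and Theorem~\ref{thm:main}.

For (ii), Dirichlet's approximation theorem gives infinitely many $n$, and vectors $\kappa_n\in\Z^d$, with $\theta=\pi\kappa_n/n=\vartheta+o(1/n)$. For $k\in H_\Z$,
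\[
\Phi_{n,\kappa_n}(k)=2\pi\tau n\sum_\ell k_\ell\sin\theta_\ell+\pi^2\tau\sum_\ell k_\ell^2\cos\theta_\ell+O(1/n)\to0.
\]
Thus $(H,0)$ is a ray that $\overline\Omega$ does not catch.

For (iii), consider first a line. By symmetry we may assume $k_1\geq k_2\geq k_3\geq0$. Condition \eqref{eq:isotropic} reads $k_1^2e^{\ii\vartheta_1}+z=0$, where
\[
z=\sum_{\ell=2,3}\big(k_\ell^2\cos\vartheta_\ell+\ii k_1k_\ell\sin\vartheta_\ell\big).
\]
It can be met exactly when $|z|$ takes the value $k_1^2$. We always have $|z|\leq k_1(k_2+k_3)$, with equality at $\vartheta_2=\vartheta_3=\pi/2$. At $\vartheta_2=-\vartheta_3=\pi/2$ we have $|z|=k_1(k_2-k_3)\leq k_1^2$. By continuity, the condition is $k_1\leq k_2+k_3$.

Now let $\dim H\geq2$. A nondegenerate ternary quadratic form cannot vanish on a plane, so some cosine is zero, say $\cos\vartheta_3=0$. Then $H$ is the plane $\sum_\ell k_\ell\sin\vartheta_\ell=0$, on which $k_1$ and $k_2$ are free. Hence $\cos\vartheta_1=\cos\vartheta_2=0$, and all three sines are $\pm1$. Conversely, these planes satisfy \eqref{eq:isotropic}.
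\end{IEEEproof}

We illustrate the results for $d=3$, with $\omega$ the ball of radius $r<1/2$ at the center of the cube. The unfolded centers form a translate of $\Z^3$. For primitive $k$, the set $\Omega$ therefore meets all planes normal to $k$ exactly when $r|k|>1/2$. The projection of $\Z^3$ along a main diagonal of the cube is a hexagonal lattice of covering radius $\sqrt2/3$. So $\Omega$ meets all lines parallel to that diagonal exactly when $r>\sqrt2/3$. Since an isotropic line has $|k|\geq\sqrt2$, we find three regimes.
\begin{itemize}
\item If $r<\sqrt2/4$, infinitely many $G_n$ are uncontrollable.
\item If $\sqrt2/4<r<\sqrt2/3$, the control time has order $n^3$.
\item If $r>\sqrt2/3$, the control time has order $n^2$.
\end{itemize}
Only the second regime needs a further argument. Suppose that $\liminf T_n/n^3>0$. By Lemma~\ref{lmm:contact} every ray has an isotropic $H$, and planes are excluded because $\sum_\ell k_\ell^3\sin\vartheta_\ell$ does not vanish identically on them. The remaining rays are caught. Conversely, with $\kappa_{n,\ell}=\lfloor n/2\rfloor$ the phases are $O(T_n/n^3)$ at each integer point of the plane $k_1+k_2+k_3=0$. If $\liminf T_n/n^3=0$, this gives a ray that $\overline\Omega$ does not catch.

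\section{Conclusions}
We have shown that uniform controllability and observability of the Schr\"odinger dynamics on large grids are governed by a geometric condition on moving subtori. The condition converts the arithmetic of the side lengths, and identities between sums of powers, into control times. Some questions remain. The proof uses compactness and gives no explicit value for the margin. It does not decide the borderline case in which a ray is caught by $\overline\Omega$ but not by $\Omega$. For $d\geq4$, we do not know the best exponent in Theorem~\ref{thm:cube}(i).

\end{document}
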